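# One-step reduction of inertial reflected Krasnosel'skiĭ-Mann iterations with constant parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We ask when the inertial reflected Krasnosel'skiĭ-Mann iteration for a nonexpansive mapping $T$ on a Hilbert space reduces to the ordinary Krasnosel'skiĭ-Mann iteration of another mapping. A reduction is a mapping whose orbits solve the two-step recursion and which predicts the steps of all sequences with $x_0=x_1$, with a relative error that decays geometrically and uniformly. For constant parameters, we find the exact range in which every $T$ has a nonexpansive reduction. In this range the reduction is unique, is averaged, and has the same fixed points as $T$. For the purely reflected iteration with relaxation $\alpha$, the range is $\alpha<1/3$. We also determine exactly when all sequences with $x_0=x_1$ are Fejér monotone for every $T$. The results cover the classical inertial and heavy ball iterations, and are applied to three-operator splitting.

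**KEYWORDS** Inertial reflected step; Krasnosel'skiĭ-Mann iteration; Fejér monotonicity; invariant manifold; averaged mappings

**2020 MSC CLASSIFICATIONS** 47H09; 47J26; 47H05; 37D10

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is, $1$-Lipschitz. Its fixed point set $F(T)$ may be empty. The Krasnosel'skiĭ-Mann iteration [1,2] is

$$x_{n+1}=(1-\alpha)x_n+\alpha Tx_n,\qquad \alpha\in(0,1). \tag{1}$$

It has no memory, and it is Fejér monotone: $\|x_{n+1}-p\|\le\|x_n-p\|$ for every $p\in F(T)$.

Dong et al. [3] introduced a general inertial version of (1). With constant parameters it reads: $x_0,x_1\in H$ and, for $n\ge1$,

$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1})\\ z_n=x_n+\delta(x_n-x_{n-1})\\ x_{n+1}=(1-\alpha)y_n+\alpha Tz_n.\end{cases}\tag{2}$$

The choice $\delta=\theta$ gives the classical inertial iteration [4,5], and $\delta=0$ gives the heavy ball iteration. The choice $\theta=0$, $\delta=1$ gives the reflected iteration of Iyiola et al. [6].

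Izuchukwu and Shehu [7] studied the inertial reflected iteration, which is the case $\delta=1$. For constant parameters and $F(T)\ne\emptyset$, their theorem gives weak convergence when $\alpha<1/3$ and $0\le\theta<1-\sqrt{2\alpha/(1-\alpha)}$. They remark that the bound $1/3$ is restrictive. Cortild and Peypouquet [8] obtained a larger convergence range for (2), which is $\alpha<1/2$ in the reflected case. These analyses use energies that involve two consecutive iterates. The iterates themselves need not be Fejér monotone, and this has motivated methods with alternated inertia [9,10].

Another line of work removes the memory from multistep methods. Kirchgraber [11] showed that strongly stable multistep methods for differential equations have an underlying one-step method when the step size is small. Kovachki and Stuart [12] constructed an exponentially attracting invariant manifold for gradient methods with momentum, assuming small steps and a $C^3$ objective with bounded derivatives.

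The work closest to ours is that of Cattaneo and Shigida [13]. They proved that, for small steps, the heavy ball method on this manifold is gradient descent for a modified objective. They also wrote the heavy ball method with zero initial velocity as gradient descent with step-dependent objectives, under a sharp step size bound. These results do not require convexity, but they concern smooth problems and do not cover general nonexpansive mappings. This leads to the following question.

*Question:* For which parameters is (2), for every $T$, essentially the iteration (1) of another nonexpansive mapping with the same fixed points?

We answer it for all constant parameters satisfying

$$\alpha\in(0,1),\quad \theta\in[0,1),\quad \delta\ge0,\quad \mu:=(1-\alpha)\theta+\alpha\delta\in(0,1), \tag{3}$$

which we assume from now on. Put $a:=1-\alpha$, $\rho:=\sqrt\mu$ and

$$\Lambda:=a(1+\theta)-\alpha(1+\delta)-\frac{2a\theta}{\rho}=(1-\rho)^2-2\alpha\Big(1+\delta-\frac\delta\rho\Big). \tag{4}$$

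A sequence generated by (2) is called a *trajectory*. It starts *from rest* if $x_0=x_1$. Our contributions are as follows.

- Trajectories from rest are Fejér monotone for every $H$ and $T$ if and only if $\Lambda\ge0$.
- Every $T$, on every $H$, has a nonexpansive one-step reduction (Definition 2.1) if and only if
$$\Lambda>0,\qquad\text{or}\qquad \Lambda=0\ \text{ and }\ \theta\delta>0. \tag{5}$$
- Under (5), there is a nonexpansive $N$ with $F(N)=F(T)$ such that every trajectory, whatever $x_0$ and $x_1$, is exponentially close to a Krasnosel'skiĭ-Mann sequence of $N$.

For the reflected iteration, (5) says $\alpha<1/3$. Thus the bound of [7], although not needed for convergence, is the exact threshold for reduction to (1).

Our existence proof uses graph transforms and invariant quadratic cones, which are standard tools for inertial manifolds [14,15]. The new points are that averagedness itself defines an invariant cone, and that the resulting parameter condition is necessary.

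Section 2 motivates and defines reductions. Section 3 contains the main results, Section 4 gives applications, and Section 5 treats examples. Section 6 closes with some remarks.

We shall use the following facts. A mapping $U$ is $\beta$-averaged, for $\beta\in(0,1)$, if $U=(1-\beta)I+\beta N$ with $N$ nonexpansive.

**Lemma 1.1:** *For $u,v\in H$ and $t\in\mathbb R$,*
$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2.$$

**Lemma 1.2:** *Let $U:H\to H$.*

(i) *$U$ is $\beta$-averaged if and only if, for all $x,x'\in H$,*
$$\|Ux-Ux'\|^2+\tfrac{1-\beta}{\beta}\|(I-U)x-(I-U)x'\|^2\le\|x-x'\|^2.$$

(ii) *If $U$ is $\beta$-averaged with $\beta<1/2$, then $U$ is bijective and $\|Ux-Ux'\|\ge(1-2\beta)\|x-x'\|$.*

Part (i) is [16, Proposition 4.35]. Part (ii) follows from the triangle inequality and the contraction principle applied to $x\mapsto(y-\beta Nx)/(1-\beta)$.

**Lemma 1.3 (Finsler):** *Let $D$ and $G$ be quadratic forms on $\mathbb R^k$. Suppose that $D\ge0$, and that $G(\xi)>0$ whenever $\xi\neq0$ and $D(\xi)=0$. Then $LD+G$ is positive definite for some $L>0$.*

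Indeed, the open sets $\{LD+G>0\}$ increase with $L$ and cover the compact unit sphere.

We read a real quadratic form $\sum b_{ij}\xi_i\xi_j$ on $H^k$ as $\sum b_{ij}\langle\xi_i,\xi_j\rangle$. Inequalities between such forms pass from $\mathbb R^k$ to $H^k$ by expansion in an orthonormal basis.

**Lemma 1.4 (Baillon, Bruck and Reich [17]):** *Let $S:H\to H$ be averaged and $w\in H$. Then $\{S^{n+1}w-S^nw\}$ converges strongly. If $S$ is also odd, then $\{S^nw\}$ converges strongly to a fixed point of $S$.*

## 2. Perspectives from dynamical systems

In [7], the reflected iteration is obtained by discretizing the implicit system

$$\dot x(t)+\alpha x(t)=\alpha T(\dot x(t)+x(t)). \tag{6}$$

For constant $\alpha\in(0,1)$, the equation $z=ax+\alpha Tz$ has a unique solution $z=Zx$, and $Z$ is nonexpansive. Hence (6) is equivalent to $\dot x=\alpha(TZx-x)$. This is the continuous version of (1) for the nonexpansive mapping $TZ$, and $F(TZ)=F(T)$. In continuous time, therefore, reflection only changes the mapping.

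Discretization adds a second state variable. Write (2) as $x_{n+1}=\Phi(x_{n-1},x_n)$, where

$$\Phi(p,q):=q+\mu(q-p)+\alpha(Tz-z),\qquad z:=q+\delta(q-p). \tag{7}$$

To remove this variable, we look for an invariant and attracting graph in $H\times H$.

**Definition 2.1:** A mapping $S:H\to H$ is a *reduction* of (2) for $T$ if:

(R1) $S^2x=\Phi(x,Sx)$ for all $x\in H$, so that every orbit of $S$ is a trajectory;

(R2) there are $K>0$ and $\chi\in(0,1)$ such that every trajectory from rest satisfies
$$\|x_{n+1}-Sx_n\|\le K\chi^n\|x_n-Sx_n\|,\qquad n\ge0.$$

The error in (R2) is relative to the size of the step. The condition therefore keeps its meaning when the trajectories converge geometrically.

For $T=\lambda I$, the recursion (2) has the characteristic polynomial

$$P_\lambda(r)=(r-1)(r-\mu)+\alpha(1-\lambda)\big((1+\delta)r-\delta\big). \tag{8}$$

Its constant term is $a\theta+\alpha\delta\lambda$, and

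$$P_1(\rho)=-\rho(1-\rho)^2<0,\qquad P_{-1}(\rho)=-\rho\Lambda. \tag{9}$$

So $\Lambda<0$ exactly when some $\lambda\in(-1,1)$ admits the solution $\rho^n$. The square of this solution decays like $\mu^n$, the rate at which an initial velocity is forgotten when $T=I$. Our nonlinear counterexample is built on this resonance.

## 3. Main results

When $\Lambda\ge0$, we set

$$c:=\frac a\alpha\Big(1-\frac\theta\rho\Big),\qquad \beta:=\frac1{1+c}=\frac{\alpha\rho}{\rho-a\theta},\qquad E(p,q):=\|q\|^2-\|p\|^2+c\|q-p\|^2. \tag{10}$$

We first show that, from rest, (2) is exactly a one-step iteration with varying averaged mappings.

**Theorem 3.1:** *Assume $\Lambda\ge0$. Then $c>1$, so $0<\beta<1/2$. For every $\beta$-averaged $U:H\to H$, the recursion*
$$U_0:=U,\qquad U_{n+1}x:=\Phi(U_n^{-1}x,x)$$
*defines $\beta$-averaged bijections of $H$. Every trajectory with $x_1=Ux_0$ satisfies $x_{n+1}=U_nx_n$ for all $n\ge0$.*

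*In particular, the distance between two trajectories from rest is nonincreasing, and every trajectory from rest satisfies*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\|x_{n+1}-x_n\|^2,\qquad p\in F(T),\ n\ge0. \tag{11}$$

***Proof:*** Put $m:=a\theta(1+\theta)+\alpha\delta(1+\delta)=\mu+a\theta^2+\alpha\delta^2$, so that $m>\mu$. Since $a^2\theta^2-\alpha^2\delta^2=\mu(a\theta-\alpha\delta)$, we have

$$a(\rho-\theta)^2-\alpha m=(a-\alpha)\mu+a^2\theta^2-\alpha^2\delta^2-2a\theta\rho=\mu\Lambda. \tag{12}$$

From $\Lambda\ge0$ and (4), we get $\rho>2\theta/(1+\theta)\ge\theta$. Hence
$$\mu c=\frac a\alpha\rho(\rho-\theta)\ge\frac a\alpha(\rho-\theta)^2\ge m>\mu,$$
and $c>1$.

Let $p,q,r\in H$. Put $d=q-p$, $d'=r-q$, $y=q+\theta d$ and $z=q+\delta d$. Define $u$ by $r=ay+\alpha u$, and let
$$Q(p,q,r):=\|z\|^2-\|u\|^2.$$
Lemma 1.1 gives
$$\begin{aligned}
\|r\|^2&=a\|y\|^2+\alpha\|u\|^2-\tfrac a\alpha\|d'-\theta d\|^2,\\
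\|y\|^2&=\|q\|^2+\theta(\|q\|^2-\|p\|^2)+\theta(1+\theta)\|d\|^2,\\
\|z\|^2&=\|q\|^2+\delta(\|q\|^2-\|p\|^2)+\delta(1+\delta)\|d\|^2.
\end{aligned}$$
Therefore
$$\|r\|^2-\|q\|^2-\mu(\|q\|^2-\|p\|^2)+\alpha Q=m\|d\|^2-\tfrac a\alpha\|d'-\theta d\|^2.$$
Add $c\|d'\|^2-\mu c\|d\|^2$ to both sides, complete the square and use (12). The result is

$$E(q,r)-\mu E(p,q)+\alpha Q(p,q,r)=-D(p,q,r), \tag{13}$$

where
$$D(p,q,r):=\frac{a\theta}{\alpha\rho}\|d'-\rho d\|^2+\frac{\mu\Lambda}{\alpha}\|d\|^2\ge0.$$

Let $e_n=x_n-x_n'$ be the difference of two trajectories. Then
$$Q(e_{n-1},e_n,e_{n+1})=\|z_n-z_n'\|^2-\|Tz_n-Tz_n'\|^2\ge0,$$
so (13) yields

$$E(e_n,e_{n+1})\le\mu E(e_{n-1},e_n),\qquad n\ge1. \tag{14}$$

By Lemma 1.2(i), $U$ is $\beta$-averaged exactly when $E(x-x',Ux-Ux')\le0$ for all $x,x'$. Suppose that $U_n$ is $\beta$-averaged. It is bijective by Lemma 1.2(ii). Applying (14) to the trajectories with initial pairs $(U_n^{-1}x,x)$ and $(U_n^{-1}x',x')$ shows that $U_{n+1}$ is $\beta$-averaged. Also, $x_{n+1}=U_nx_n$ implies $x_{n+2}=\Phi(x_n,x_{n+1})=U_{n+1}x_{n+1}$. The first assertions follow by induction.

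For the remaining ones, take $U=I$ and note that the constant sequence $p\in F(T)$ is a trajectory from rest. ■

Since the mappings $U_k$ are bijective, we also have the following fact:

> Given $U$, $n\ge0$ and $x\in H$, there is a trajectory with $x_1=Ux_0$ and $x_n=x$.

Below, $K$ denotes positive constants that depend only on $\alpha,\theta,\delta$ and may change from line to line.

**Lemma 3.2:** *Assume (5). There are $0<\sigma<\tau<1$, depending only on $\alpha,\theta,\delta$, such that the following hold for every $\beta$-averaged $U$ and every $n\ge0$.*

(i) *Any two trajectories with $x_1=Ux_0$ and $x_1'=Ux_0'$ satisfy $\|x_0-x_0'\|\le K\tau^{-n}\|x_n-x_n'\|$.*

(ii) *Every trajectory satisfies $\|x_{n+1}-U_nx_n\|\le K\sigma^n\|x_1-Ux_0\|$.*

***Proof:*** We perturb $E$ to make (14) strict, working first with real variables. We claim that there are a positive definite form $R$ on $\mathbb R^2$ and $\kappa\in\mathbb R$ such that
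$$G(p,q,r):=R(q,r)-\mu R(p,q)+\kappa E(p,q)$$
is positive at every nonzero point where $D=0$.

*Case $\Lambda>0$.* Here $D=0$ forces $p=q$. Take $\kappa=0$ and $R(p,q)=p^2+(q-p)^2$. Then $G(p,p,r)=(1-\mu)p^2+(r-p)^2$, as required.

*Case $\Lambda=0$, $\theta\delta>0$.* The zeros of $D$ are the points
$$(\xi+\omega,\ \xi+\rho\omega,\ \xi+\rho^2\omega),\qquad \xi,\omega\in\mathbb R.$$
The equation $\Lambda=0$ can be written as $2\alpha\rho=(1-\rho)(\rho+\mu-2a\theta)$. Hence
$$\kappa:=E(1,\rho)=(1-\rho)\,\frac{(1-\rho)(\rho-a\theta)-2\alpha\rho}{\alpha\rho}=-\frac{\delta(1-\rho)^2}{\rho}\ne0.$$
Define $R$ by $R(\xi+\omega,\xi+\rho\omega)=\xi^2+\omega^2$. We have $E(\xi+\omega,\xi+\rho\omega)=-2(1-\rho)\xi\omega+\kappa\omega^2$. Thus, at the zeros of $D$,
$$G=\big(\kappa\omega-(1-\rho)\xi\big)^2+2\rho(1-\rho)\xi^2.$$
This proves the claim.

Put $W:=E-\varepsilon R$ and $\nu:=\mu+\varepsilon\kappa$. By (13),

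$$W(q,r)-\nu W(p,q)+\alpha Q=-(D+\varepsilon G)+\varepsilon^2\kappa R(p,q). \tag{15}$$

Take $L$ from Lemma 1.3. For $0<\varepsilon\le1/L$, we have $D+\varepsilon G\ge\varepsilon(LD+G)$. So the form (15) is negative definite for all small $\varepsilon>0$. Fix such an $\varepsilon$ with $\nu\in(0,1)$ and $W(0,1)\ge1$, which is possible because $E(0,1)>2$.

The left side of (15) remains negative definite if $\nu$ is changed slightly. Choose two such values $\sigma^2<\tau^2$ in $(0,1)$. For the difference $\{e_n\}$ of any two trajectories, $Q\ge0$ and induction give

$$W(e_n,e_{n+1})\le\sigma^{2n}W(e_0,e_1),\qquad W(e_n,e_{n+1})\le\tau^{2n}W(e_0,e_1). \tag{16}$$

Since $R$ is positive definite, there is also $\varepsilon'>0$ such that

$$E(p,q)\le0\quad\Longrightarrow\quad W(p,q)\le-\varepsilon'\|p\|^2. \tag{17}$$

(i) Here $E(e_0,e_1)\le0$, and $\|e_{n+1}\|\le\|e_n\|$ by Theorem 3.1. By (16) and (17),
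$$\varepsilon'\tau^{2n}\|e_0\|^2\le-W(e_n,e_{n+1})\le K\|e_n\|^2.$$

(ii) Fix $n$, and choose a trajectory with $x_1'=Ux_0'$ and $x_n'=x_n$. Put $g=x_1-Ux_0$. Then $E(e_0,e_1-g)\le0$, so (17) gives
$$W(e_0,e_1)\le-\varepsilon'\|e_0\|^2+K\|e_0\|\|g\|+K\|g\|^2\le K\|g\|^2.$$
Since $e_n=0$ and $e_{n+1}=x_{n+1}-U_nx_n$, we conclude from (16) that
$$\|x_{n+1}-U_nx_n\|^2\le W(0,e_{n+1})\le K\sigma^{2n}\|g\|^2.\qquad ■$$

Let $S_n$ denote the mappings $U_n$ obtained from $U=I$. Our main result concerns their limit.

**Theorem 3.3:** *Assume (5), and let $T:H\to H$ be nonexpansive. Then (2) has exactly one reduction $S$ for $T$. It has the form $S=(1-\beta)I+\beta N$ with $N$ nonexpansive. Moreover:*

(i) *$\|S_nx-Sx\|\le K(\sigma/\tau)^n\|x-Sx\|$ for all $x\in H$ and $n\ge0$;*

(ii) *$K^{-1}\|x-Tx\|\le\|x-Nx\|\le K\|x-Tx\|$ for all $x\in H$, and hence $F(N)=F(T)$;*

(iii) *for every trajectory there is a unique $w\in H$ such that*
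$$\|x_n-S^nw\|\le K\sigma^n\|x_1-Sx_0\|,\qquad n\ge0.$$

*The constants do not depend on $H$ or $T$.*

***Proof:*** *Construction of $S$.* Let $\{o_k\}$ be the trajectory from rest at $0$, and put $v_k=o_{k+1}-o_k$. A shifted trajectory is a trajectory, so (14) gives
$$\|v_{k+1}\|^2-\|v_k\|^2\le E(v_k,v_{k+1})\le\mu^kE(v_0,v_1).$$
As $v_0=0$ and $v_1=\alpha T0$, we obtain $\|v_k\|\le K\|T0\|$. Hence $\|o_n\|\le Kn\|T0\|$.

Fix $x$ and $n$, and take the trajectory from rest with $x_n=x$. Lemma 3.2(i) with $U=I$ gives $\|x_0\|\le K\tau^{-n}\|x-o_n\|$. Now apply Lemma 3.2(ii) with $U=S_1=aI+\alpha T$, for which $U_n=S_{n+1}$. Using $\|x_0-Tx_0\|\le2\|x_0\|+\|T0\|$, we get
$$\|S_nx-S_{n+1}x\|\le K\sigma^n\|x_0-Tx_0\|\le K(\sigma/\tau)^n\big(\|x\|+(n+1)\|T0\|\big).$$
Thus $Sx:=\lim_n S_nx$ exists, and $S$ is $\beta$-averaged by Lemma 1.2(i).

The mappings $S_n$ are nonexpansive and $\Phi$ is continuous. We may therefore pass to the limit in $S_{n+1}S_nx=\Phi(x,S_nx)$, which proves (R1). In particular, $U=S$ gives $U_n=S$ for all $n$. By Lemma 3.2(i),

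$$\|S^{-n}x-S^{-n}x'\|\le K\tau^{-n}\|x-x'\|. \tag{18}$$

*Proof of (i) and uniqueness.* Apply Lemma 3.2(ii), with $U=I$, to the trajectory $x_k=S^{k-n}x$. Together with (18), this gives
$$\|Sx-S_nx\|\le K\sigma^n\|S^{-n}Sx-S^{-n}x\|\le K(\sigma/\tau)^n\|Sx-x\|.$$
This is (i). It implies (R2), because $x_{n+1}=S_nx_n$ along trajectories from rest.

Let $S'$ be any reduction. Each $x$ is the $n$th term of a trajectory from rest, so (R2) forces $S_nx\to S'x$. Hence $S'=S$.

*Proof of (ii).* Let $U$ be $\beta$-averaged and put $d=x-U^{-1}x$. Lemma 1.2(ii) gives $\|d\|\le K\|Ux-x\|$. Since $I-T$ is $2$-Lipschitz, (7) yields

$$\|U_1x-x-\alpha(Tx-x)\|\le(\mu+2\alpha\delta)\|d\|\le K\|Ux-x\|. \tag{19}$$

Taking $U=S$ gives $\|Tx-x\|\le K\|Sx-x\|$.

For the reverse inequality, fix $k$ so large that the factor $K(\sigma/\tau)^k$ in (i) is at most $1/2$. Then $\|Sx-x\|\le2\|S_kx-x\|$. Applying (19) successively to $U=S_0,\dots,S_{k-1}$ gives $\|S_kx-x\|\le K\|Tx-x\|$. Since $I-S=\beta(I-N)$, (ii) follows.

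*Proof of (iii).* Put $g=x_1-Sx_0$ and $w_n=S^{-n}x_n$. For $0\le k\le n$, (18) and Lemma 3.2(ii) with $U=S$ give
$$\|S^kw_{n+1}-S^kw_n\|\le K\tau^{k-n-1}\|x_{n+1}-Sx_n\|\le K\tau^{k}(\sigma/\tau)^n\|g\|.$$
Taking $k=0$ shows that $\{w_n\}$ converges to some $w$. Summing over $n\ge k$ and using $S^kw_k=x_k$ gives $\|S^kw-x_k\|\le K\sigma^k\|g\|$.

If $w'$ has the same property, then (18) gives $\|w-w'\|\le K(\sigma/\tau)^n\|g\|$ for all $n$. Hence $w'=w$. ■

We now show that neither parameter condition can be weakened.

**Theorem 3.4:**

(i) *If $\Lambda<0$, there are a nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $T0=0$ and a trajectory from rest such that $\|x_n\|>\|x_{n-1}\|$ for all large $n$. If also $\delta>0$, this $T$ has no nonexpansive reduction.*

(ii) *If $\Lambda\le0$ and $\theta\delta=0$, some linear nonexpansive $T:\mathbb R\to\mathbb R$ has no reduction at all.*

***Proof:*** (i) By (8) and (9), the number $\ell:=(1+\delta)\rho-\delta$ is positive, and there is $\lambda\in(-1,1)$ with $P_\lambda(\rho)=0$. The other root is $\rho'=(a\theta+\alpha\delta\lambda)/\rho$. Thus $|\rho'|<\rho$ if $\delta>0$, and $\rho'=\rho$ if $\delta=0$. Define

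$$T(s,t):=\Big(\sqrt{s^2+(1-\lambda^2)t^2},\ \lambda t\Big). \tag{20}$$

The first component is the norm of $(s,\sqrt{1-\lambda^2}\,t)$. By the reverse triangle inequality,
$$\|T(s,t)-T(s',t')\|^2\le(s-s')^2+(1-\lambda^2)(t-t')^2+\lambda^2(t-t')^2.$$
So $T$ is nonexpansive, and $F(T)=[0,\infty)\times\{0\}$.

For a trajectory, write $x_n=(s_n,t_n)$, $z_n=(\omega_n,\zeta_n)$ and $h_n=s_n-s_{n-1}$. The sequence $\{t_n\}$ solves the linear recursion with polynomial $P_\lambda$. By (7),

$$h_{n+1}=\mu h_n+\alpha f_n,\qquad f_n:=\sqrt{\omega_n^2+(1-\lambda^2)\zeta_n^2}-\omega_n\ge0. \tag{21}$$

When $\delta>0$, solving the linear recursion gives

$$\frac{t_n}{\rho^n}\to\frac{t_1-\rho't_0}{\rho-\rho'},\qquad t_{n+1}-\rho't_n=\rho^n(t_1-\rho't_0). \tag{22}$$

*Claim.* Suppose that the trajectory is bounded, that $\inf_n s_n>0$, and that $t_n/(n^j\rho^n)\to b\neq0$ for some $j\in\{0,1\}$. Then $\|x_n\|>\|x_{n-1}\|$ for all large $n$.

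Indeed, $\zeta_n/(n^j\rho^n)\to b\ell/\rho\ne0$. Hence there is $b'>0$ such that, for large $n$,
$$f_n\ge\frac{(1-\lambda^2)\zeta_n^2}{2\|z_n\|}\ge b'n^{2j}\mu^n.$$
Dividing (21) by $\mu^{n+1}$ and summing gives $h_n/(n^{2j}\mu^n)\to+\infty$. On the other hand, $t_{n-1}^2=O(n^{2j}\mu^n)$. Therefore
$$\|x_n\|^2-\|x_{n-1}\|^2\ge(s_n+s_{n-1})h_n-t_{n-1}^2>0$$
for large $n$, which proves the claim.

Consider the trajectory from rest at $(1,1)$. If $\delta>0$, (22) gives the required limit with $j=0$. If $\delta=0$, then $t_n=(1+(\rho^{-1}-1)n)\rho^n$, and we take $j=1$.

Since $h_1=0$, (21) gives $h_n\ge0$. Thus $s_n\ge1$ and $\omega_n\ge1$, and so $f_n\le|\zeta_n|$. It follows that $\sum f_n<\infty$, and then $\sum h_n<\infty$ by (21). The trajectory is therefore bounded, and the claim proves the first assertion.

Now let $\delta>0$, and suppose that $S$ is a nonexpansive reduction. Applying (R2) to constant trajectories shows that $S$ fixes every point of $F(T)$.

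Let $x=(s,t)$ with $|t|<s$. Its orbit under $S$ is a trajectory by (R1). The orbit stays in the closed ball of radius $|t|$ about $(s,0)$, and its norm is nonincreasing because $S0=0$. By the claim, the limit in (22) must vanish for this orbit. Hence the second coordinate of $Sx$ is $\rho't$.

Return to the trajectory from rest at $(1,1)$. For large $n$ we have $|t_n|<s_n$, so
$$\|x_{n+1}-Sx_n\|\ge|t_{n+1}-\rho't_n|=(1-\rho')\rho^n.$$
But $S$ fixes $(s_n,0)$, so $\|x_n-Sx_n\|\le2|t_n|=O(\rho^n)$. This contradicts (R2).

(ii) Let $T=\lambda I$ on $\mathbb R$, and suppose that the trajectory $\{t_n\}$ from rest at $1$ never vanishes. For each $n$, the sequence $\{t_k/t_n\}_{k\ge0}$ is a trajectory from rest whose $n$th term is $1$. If a reduction $S$ exists, (R2) therefore forces $t_{n+1}/t_n$ to converge geometrically to $S(1)$.

If $\theta=0$, then $\Lambda\le0$ means that $\lambda:=-a/(\alpha(1+\delta))$ lies in $[-1,0)$. For this $\lambda$, the recursion is
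$$t_{n+1}=\frac{a\delta}{1+\delta}\,t_{n-1}.$$
The ratios $t_{n+1}/t_n$ alternate between $1$ and $a\delta/(1+\delta)\in(0,1)$, so they do not converge.

If $\delta=0$, then (9) provides $\lambda\in[-1,1)$ with $P_\lambda(r)=(r-\rho)^2$. Hence $t_n=(1+(\rho^{-1}-1)n)\rho^n$ and
$$\frac{t_{n+1}}{t_n}=\rho+\frac{1-\rho}{1+(\rho^{-1}-1)n}.$$
This convergence is not geometric. ■

Theorems 3.1, 3.3 and 3.4 together answer the question of Section 1.

**Corollary 3.5:** *Let the parameters satisfy (3).*

(i) *All trajectories from rest are Fejér monotone with respect to $F(T)$, for every $H$ and every nonexpansive $T$, if and only if $\Lambda\ge0$.*

(ii) *Every nonexpansive $T$ on every $H$ has a nonexpansive reduction if and only if (5) holds.*

**Remark 3.6:** For the reflected iteration, $\Lambda=1-3\alpha$ and $\beta=\alpha$. When $\alpha<1/3$, it therefore reduces to (1) with the same relaxation parameter, and (R1) becomes $N=T\circ(2I-S^{-1})$. This is the discrete counterpart of the mapping $TZ$ in Section 2. At $\alpha=1/3$ and $T=-I$, the iteration is $x_{n+1}=x_{n-1}/3$. From rest, it stands still at every second step.

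**Remark 3.7:** The expansions leading to (13) are the usual ones in convergence proofs for (2), as in [7,8]. The difference lies in the choice of $c$. It makes the same form $E$ appear at both times, with the factor $\mu$, so that the inequality $E\le0$ is preserved.

## 4. Applications

Let $A$ and $B$ be maximal monotone operators on $H$, and write $J_A=(I+A)^{-1}$. Let $C:H\to H$ be $\eta$-cocoercive, that is, $\langle Cx-Cx',x-x'\rangle\ge\eta\|Cx-Cx'\|^2$ with $\eta>0$. For $\gamma\in(0,2\eta)$, put
$$V:=J_{\gamma A}\circ(2J_{\gamma B}-I-\gamma C\circ J_{\gamma B})+I-J_{\gamma B},\qquad k:=\frac{2\eta}{4\eta-\gamma}.$$
Davis and Yin [18] proved that $V$ is $k$-averaged and that $\operatorname{zer}(A+B+C)=J_{\gamma B}(F(V))$.

With constant relaxation $\alpha/k$, the inertial reflected splitting method of [7] is

$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1})\\ z_n=2x_n-x_{n-1}\\ x_{n+1}=y_n-\alpha(y_n-z_n)+\dfrac\alpha k(Vz_n-z_n).\end{cases}\tag{23}$$

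Eckstein and Bertsekas [19] showed that Douglas-Rachford splitting is a proximal point algorithm. The next result is an asymptotic counterpart for (23).

**Theorem 4.1:** *Assume (3) and (5) with $\delta=1$. There is a $\frac{c-1}{2}$-cocoercive $M:H\to H$ such that $J_{\gamma B}(\operatorname{zer}M)=\operatorname{zer}(A+B+C)$ and, for every sequence generated by (23), there is $w\in H$ with*
$$\|x_n-J_M^{\,n}w\|\le K\sigma^n\|x_1-J_Mx_0\|,\qquad n\ge0.$$
*If $x_0=x_1$, then $\{x_n\}$ is Fejér monotone with respect to $\operatorname{zer}M$.*

***Proof:*** Write $V=(1-k)I+kT$ with $T$ nonexpansive. Then (23) is (2) with $\delta=1$. Let $S$ be its reduction and put $M:=S^{-1}-I$. Then $S=J_M$ and $\operatorname{zer}M=F(T)=F(V)$.

The inequality $E(S^{-1}x-S^{-1}x',x-x')\le0$ reads
$$(c-1)\|Mx-Mx'\|^2\le2\langle Mx-Mx',x-x'\rangle,$$
which is the stated cocoercivity. The other assertions are Theorem 3.3(iii) and (11). ■

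Theorem 3.3 also transfers results on averaged mappings to (2), including results that need no fixed point.

**Proposition 4.2:** *Assume (5), and let $\{x_n\}$ be any trajectory.*

(i) *The residuals $z_n-Tz_n$ converge strongly to a vector $v$ with $\|v\|=\inf_{x\in H}\|x-Tx\|$, and $x_{n+1}-x_n\to-\frac{\alpha}{1-\mu}v$.*

(ii) *If $T$ is odd, then $\{x_n\}$ converges strongly to a point of $F(T)$.*

***Proof:*** (i) By Lemma 1.4 and Theorem 3.3(iii), $x_{n+1}-x_n$ converges strongly to some $d$. Hence $z_n/n\to d$. By (7), $z_n-Tz_n\to v:=-\frac{1-\mu}{\alpha}d$.

Since $I-T$ is monotone, for each $x\in H$ we have
$$\langle(z_n-Tz_n)-(x-Tx),z_n-x\rangle\ge0.$$
Dividing by $n$ and passing to the limit gives $\langle v-(x-Tx),v\rangle\le0$. Thus $\|v\|\le\|x-Tx\|$. As $v$ is a limit of residuals, its norm equals the infimum.

(ii) By induction every $S_n$ is odd, and so is $S$. Apply Lemma 1.4 and Theorem 3.3(ii),(iii). ■

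## 5. Examples

**Example 5.1:** Table 1 specializes Corollary 3.5 to three standard methods. The last column gives the sufficient conditions for weak convergence from [8].

**Table 1.** Parameter ranges, valid for all nonexpansive $T$.

| Method | Fejér monotone from rest | Nonexpansive reduction | Weak convergence if $F(T)\neq\emptyset$ |
|---|---|---|---|
| Reflected ($\theta=0$, $\delta=1$) | $\alpha\le\frac13$ | $\alpha<\frac13$ | $\alpha<\frac12$ |
| Inertial ($\delta=\theta>0$) | $\alpha\le\frac{(1-\sqrt\theta)^2}{2(1-\sqrt\theta+\theta)}$ | $\alpha\le\frac{(1-\sqrt\theta)^2}{2(1-\sqrt\theta+\theta)}$ | $\alpha<\frac{(1-\theta)^2}{1-\theta+2\theta^2}$ |
| Heavy ball ($\delta=0<\theta$) | $2\alpha\le(1-\sqrt\mu)^2$ | $2\alpha<(1-\sqrt\mu)^2$ | $\alpha<\frac{(1-\theta)^2}{\theta(1+\theta)}$ |

Let $f$ be convex with $L$-Lipschitz gradient, and take $T=I-\frac2L\nabla f$. The heavy ball step size is then $h=2\alpha/L$, and the condition for a reduction becomes $hL<(1-\sqrt\mu)^2$. This agrees with the bound used for least squares in [13].

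**Example 5.2:** The experiments in [7] use $\delta=1$ and relaxation sequences tending to $1/15001$, $1/31$ and $1/11$. Table 2 gives $\Lambda$ at these limiting values, for the choices of $\theta$ made there. Ten of the twelve constant pairs satisfy (5).

**Table 2.** Values of $\Lambda$, rounded to three decimals.

| $\alpha$ | $\theta=0$ | $\theta=0.2$ | $\theta=0.5$ | $\theta=0.7$ | $\theta=0.9$ |
|---|---|---|---|---|---|
| $1/15001$ | 1.000 | 0.306 | 0.086 | 0.027 | 0.003 |
| $1/31$ | 0.903 | 0.282 | 0.040 | −0.028 | |
| $1/11$ | 0.727 | 0.213 | −0.049 | | |

**Example 5.3:** Take $\delta=1$, $\alpha=3/32$ and $\theta=15/29$. These parameters satisfy the convergence conditions of [7]. Here $\rho=3/4$, $\Lambda=-1/16$ and $P_0(r)=(r-\frac34)(r-\frac58)$. The mapping (20) is simply $Tx=(\|x\|,0)$.

The trajectory from rest at $(1,1)$ converges to a fixed point. By the proof of Theorem 3.4, however, its distance to the fixed point $0$ increases strictly from some index on, and $T$ has no nonexpansive reduction.

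## 6. Final remarks

For constant parameters satisfying (3), we have determined when the iteration (2) is always Fejér monotone from rest, and when it always has a nonexpansive reduction. Under (5), inertia and reflection replace $T$ by another nonexpansive mapping $N$, up to an exponentially small transient. This is compatible with practical gains from inertia, since iterating with $N$ may be faster than iterating with $T$, and (2) uses only one evaluation of $T$ per step.

Two questions are not treated here. When $\theta\delta>0$ and $\Lambda<0$, Theorem 3.4 excludes only nonexpansive reductions, and we have not determined when a Lipschitz reduction always exists. We have also not considered variable parameters, such as the nondecreasing relaxation sequences allowed in [7].
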